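\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\probm}{\mathbb{P}}
\newcommand{\expv}{\mathbb{E}}
\newcommand{\pv}{\mathbf{b}}
\newcommand{\sv}{\mathbf{r}}
\newcommand{\dist}{\mathfrak{d}}
\newcommand{\Sat}[1]{\llbracket #1\rrbracket}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Proving Expected Sensitivity of Non-expansive Probabilistic Loops\\
from One Stopping-Time Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected sensitivity bounds the change in the expected output of a
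probabilistic program by the change in its input. Wang, Fu, Chatterjee, Deng
and Xu established it for while loops whose running time is random and varies
with the input. Their main result concerns a non-expansive loop with bounded
updates and a Lipschitz ranking supermartingale. Such a loop is affine-sensitive
over its whole guard. It is linear-sensitive there if, in addition, the
probability that an iteration stops just one of two runs is at most proportional
to their distance. We give a short, self-contained proof, which applies the
elementary bound on expected running time at two stopping times. It needs no
partition of the state space, no system of inequalities and no induction over
truncated runs. It also replaces an exponential sensitivity coefficient by a
polynomial one, valid for inputs at any distance.
\end{abstract}

\section{Introduction}

\noindent\emph{Expected sensitivity.}
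Run a probabilistic program on two inputs at distance $\delta$. The program is
\emph{affine-sensitive} if the expected outputs differ by at most $A\delta+B$,
and \emph{linear-sensitive} if one can take $B=0$. For a while loop, the obstacle
to such bounds is that the two runs may stop at different times, however small
$\delta$ is.

\smallskip\noindent\emph{Previous results.}
The program logic of Barthe et al.~\cite{Barthe} proves expected sensitivity for
loops whose runs stay in step. Wang, Fu, Chatterjee, Deng and Xu~\cite{Wang}
lifted this restriction using ranking supermartingales (RSMs). They consider a
non-expansive loop with bounded updates and a Lipschitz RSM-map, and prove affine
sensitivity over the entire loop guard~\cite[\S5.1]{Wang}. Under a further
Lipschitz condition on termination in the next step, they prove linear
sensitivity over the entire guard~\cite[\S5.2]{Wang}.

The second statement is the hard one, because a single coefficient must serve
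inputs of arbitrarily large expected running time. Its proof in~\cite{Wang} first
shows that the RSM-map drops by a fixed amount with a fixed probability. It then
cuts the guard into regions by RSM value and solves a system of linear
inequalities to obtain one coefficient per region. Finally, it verifies all these
coefficients by a simultaneous induction on truncated runs, and passes to the
limit.

\smallskip\noindent\emph{Our contributions.}
\begin{enumerate}
\item We prove both statements under their original hypotheses, without any of
the steps just listed (Theorems~\ref{thm:affine} and~\ref{thm:linear}). The
proofs use only basic properties of conditional expectation.
\item The linear coefficient we obtain is polynomial in the parameters, and the
two inputs need not be close. The hypothesis in~\cite{Wang} that the RSM-map be
difference-bounded is redundant.
\item As a by-product, we recover the local affine bound of~\cite[\S6]{Wang} for
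expansive loops whose expansion factor is small relative to the drift of the
RSM-map. Under the next-step condition we improve it to a local linear bound
(Theorem~\ref{thm:exp}).
\end{enumerate}

\noindent\emph{Technical contribution.}
In the non-expansive case, everything comes down to showing that two runs with
shared randomness stop at different times with probability $O(\delta)$. Each
iteration contributes $O(\delta)$, but there may be very many iterations. We
therefore start counting only when the RSM-map first comes within one step of
zero. Before that moment the run cannot stop. From that moment on, its expected
remaining time is bounded by a constant, even if the RSM-map later climbs again.

\smallskip\noindent\emph{Limitation.}
We treat a single loop. The composition theorems, synthesis algorithm and case
studies of~\cite{Wang} are not revisited. Our affine bound is a compact form of
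the original argument; the new step is in the linear bound.
Section~\ref{sec:related} gives the origin of each ingredient.

\section{Probabilistic Programs}

We use the model of~\cite{Wang} and keep its names for the hypotheses.

\smallskip\noindent\textbf{Simple While Loops.}
A \emph{valuation} is a vector $\pv\in\Rset^V$, where $V$ is the finite set of
program variables. A \emph{simple while loop} $Q$ has the form
\[
\textbf{while }\Phi\textbf{ do }P\textbf{ od},
\]
with $P$ loop-free. We write $\Sat{\Phi}=\{\pv\mid\pv\models\Phi\}$. One
iteration draws $\xi=(\ell,\sv)$ from a fixed distribution. Here $\ell$ resolves
the probabilistic branches and $\sv$, independent of $\ell$, lists the sampled
values. The iteration then replaces $\pv$ by $F(\xi,\pv)$. The set $\Sat{\Phi}$
and the \emph{update function} $F$ are Borel.

\smallskip\noindent\emph{Runs.}
Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and let $\mathcal F_n$ be
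the sigma-algebra generated by the first $n$ of them. Stopping times refer to
this filtration. The run from $\pv$ is given by $X_0=\pv$ and
\[
X_{n+1}=\begin{cases}
F(\xi_{n+1},X_n)&\text{if }X_n\models\Phi,\\
X_n&\text{otherwise.}
\end{cases}
\]
Its \emph{termination time} is $T=\inf\{n\mid X_n\not\models\Phi\}$, and its
output is $X_T$. The run $X'$ from a second input $\pv'$, with termination time
$T'$, is always driven by the \emph{same} sequence $(\xi_n)$. Each run on its own
has the distribution prescribed by the program.

\smallskip\noindent\emph{Metrics.}
We fix a metric $\dist$ on valuations and constants $D_1,D_2>0$ with
$D_1\|\pv-\pv'\|_\infty\le\dist(\pv,\pv')\le D_2\|\pv-\pv'\|_\infty$.

\begin{definition}[Lipschitz Loop Body]
The body is \emph{Lipschitz continuous} with constant $L$ if
\begin{itemize}
\item[(B1)] $\dist(F(\xi,\pv),F(\xi,\pv'))\le L\,\dist(\pv,\pv')$ for all $\xi$
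and all $\pv,\pv'\models\Phi$.
\end{itemize}
The loop is \emph{non-expansive} if this holds with $L=1$.
\end{definition}

Throughout, $\delta=\dist(\pv,\pv')$ and $\tau=\min\{T,T'\}$. Iterating (B1) gives
\begin{equation}\label{eq:close}
\dist(X_n,X'_n)\le L^n\delta\qquad\text{for all }n\le\tau .
\end{equation}

\section{Expected Sensitivity of Probabilistic Programs}

\begin{definition}[Expected Sensitivity~\cite{Wang}]
The loop $Q$ is \emph{expected affine-sensitive} over a set $U$ of inputs, with
coefficients $A,B\ge0$ and threshold $\theta\in(0,\infty]$, if
\[
\bigl|\expv(X_T[z])-\expv(X'_{T'}[z])\bigr|\le A\delta+B
\]
for every $z\in V$ and all $\pv,\pv'\in U$ with $\delta\le\theta$. It is
\emph{expected linear-sensitive} if this holds with $B=0$.
\end{definition}

The definition presupposes that the runs terminate almost surely and have
integrable outputs. Both facts are proved below.

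\section{Proving Expected Sensitivity for Non-expansive Loops}

The following example from~\cite{Wang} shows the effect of unequal termination
times.

\begin{example}\label{ex:running}
Consider $\textbf{while }x\le1000\textbf{ do }x:=x+r\textbf{ od}$. If $r$ always
equals $1$, the inputs $999$ and $999+t$, with $0<t<1$, produce $1001$ and
$1000+t$. The extra iteration creates a gap that does not vanish as $t\to0$.
\end{example}

Extra iterations are controlled by the following hypotheses.

\begin{definition}[RSM-maps~\cite{CS,CFNH,Wang}]
An \emph{RSM-map} with parameters $\epsilon>0$ and $K\le0$ is a Borel function
$\eta:\Rset^V\to\Rset$ such that, for every $\pv\models\Phi$,
\begin{itemize}
\item[(A1)] $\eta(\pv)\ge0$;
\item[(A2)] $K\le\eta(F(\xi,\pv))\le0$ whenever $F(\xi,\pv)\not\models\Phi$;
\item[(A3)] $\expv_\xi\bigl(\eta(F(\xi,\pv))\bigr)\le\eta(\pv)-\epsilon$.
\end{itemize}
\end{definition}

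\begin{definition}[Bounded Update and RSM-continuity]
The loop has \emph{bounded update} $d$ if (B2) holds, and $\eta$ has
\emph{RSM-continuity} $M$ if (B3) holds:
\begin{itemize}
\item[(B2)] $\dist(\pv,F(\xi,\pv))\le d$ for all $\xi$ and all $\pv\models\Phi$;
\item[(B3)] $|\eta(\pv)-\eta(\pv')|\le M\,\dist(\pv,\pv')$ for all $\pv,\pv'$.
\end{itemize}
\end{definition}

Our only tool is Foster's classical bound on expected running
time~\cite{Foster}, started at a stopping time. We include its proof.

\begin{lemma}[Remaining Time]\label{lem:time}
Let $\eta$ be an RSM-map and let $\pv\models\Phi$. Then $\expv(T)<\infty$, and
every stopping time $\sigma$ satisfies
\[
\epsilon\,\expv\bigl((T-\sigma)^+\bigr)
\le\expv\bigl((\eta(X_\sigma)+|K|)\,\ind{\sigma<T}\bigr).
\]
\end{lemma}

\begin{proof}
By (A1) and (A2), $\eta(X_n)\ge K$ for all $n$. By (A3),
\[
\expv(\eta(X_{n+1}))\le\expv(\eta(X_n))-\epsilon\,\probm(T>n).
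\]
Summing over $n$ gives $\epsilon\,\expv(T)\le\eta(\pv)+|K|$.

On the event $\{\sigma=n<T\}\in\mathcal F_n$, the rest of the run is a run from
$X_n\models\Phi$, driven by samples independent of $\mathcal F_n$. The bound just
proved thus gives $\epsilon\,\expv(T-n\mid\mathcal F_n)\le\eta(X_n)+|K|$ on this
event. Integrate over the event and sum over $n$.
\end{proof}

\subsection{Proving Expected Affine-Sensitivity}

We first apply Lemma~\ref{lem:time} at the moment when the other run stops. Put
\[
\alpha=\frac{\epsilon+dM}{\epsilon D_1},\qquad
\beta=\frac{d\,|K|}{\epsilon D_1},\qquad
\Delta=\dist(X_\tau,X'_\tau).
\]

\begin{lemma}\label{lem:gap}
Suppose that $Q$ has bounded update and an RSM-map with RSM-continuity. For all
$\pv,\pv'\models\Phi$ and $z\in V$, the outputs are integrable and
\[
\bigl|\expv(X_T[z])-\expv(X'_{T'}[z])\bigr|
\le\frac{\expv\bigl(\dist(X_T,X'_{T'})\bigr)}{D_1}
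\le\alpha\,\expv(\Delta)+\beta\,\probm(T\ne T').
\]
\end{lemma}

\begin{proof}
By (B2), $|X_T[z]-\pv[z]|\le dT/D_1$. Hence $X_T[z]$ is integrable, and likewise
$X'_{T'}[z]$. The first inequality now follows from the choice of $D_1$.

After time $\tau$ at most one run moves, and it makes $|T-T'|$ steps. So (B2)
gives
\begin{equation}\label{eq:path}
\dist(X_T,X'_{T'})\le\Delta+d\,|T-T'| .
\end{equation}
On $\{T'<T\}$ we have $\eta(X'_{T'})\le0$ by (A2), and hence
$\eta(X_{T'})\le M\Delta$ by (B3). Lemma~\ref{lem:time} with $\sigma=T'$ yields
\[
\epsilon\,\expv\bigl((T-T')^+\bigr)\le\expv\bigl((M\Delta+|K|)\,\ind{T'<T}\bigr).
\]
Adding the same inequality with the runs exchanged, we get
$\epsilon\,\expv|T-T'|\le M\,\expv(\Delta)+|K|\,\probm(T\ne T')$.
Substitute this into the expectation of~\eqref{eq:path}.
\end{proof}

\begin{theorem}\label{thm:affine}
Let $Q$ be a non-expansive simple while loop with bounded update and an RSM-map
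with RSM-continuity. Then $Q$ is expected affine-sensitive over $\Sat{\Phi}$,
with $\theta=\infty$, $A=\alpha$ and $B=\beta$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:gap}, noting that $\Delta\le\delta$ by~\eqref{eq:close}.
\end{proof}

The coefficients stated in~\cite[\S5.1]{Wang} are $2\alpha$ and $2\beta$.

\subsection{Proving Expected Linear-Sensitivity}

By Example~\ref{ex:running}, removing $B$ requires a further hypothesis.

\begin{definition}[Next-step Termination~\cite{Wang}]
The loop is \emph{Lipschitz continuous in next-step termination}, with constant
$L'$, if for all $\pv,\pv'\models\Phi$,
\begin{itemize}
\item[(B4)] $\probm_\xi\bigl(F(\xi,\pv)\not\models\Phi\text{ and }
F(\xi,\pv')\models\Phi\bigr)\le L'\,\dist(\pv,\pv')$.
\end{itemize}
\end{definition}

In~\cite{Wang} this bound is required for each fixed $\ell$, which implies (B4)
by averaging. That paper also requires $\eta$ to be \emph{difference-bounded},
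meaning that for some constant $c$,
\begin{itemize}
\item[(A4)] $|\eta(F(\xi,\pv))-\eta(\pv)|\le c$ for all $\xi$ and all
$\pv\models\Phi$.
\end{itemize}
We need not assume this, since (B2) and (B3) give (A4) with $c=dM$. From now on,
$c$ is any constant for which (A4) holds.

\begin{theorem}\label{thm:linear}
Let $Q$ be a non-expansive simple while loop with bounded update, an RSM-map with
RSM-continuity, and Lipschitz continuity in next-step termination. Then $Q$ is
expected linear-sensitive over $\Sat{\Phi}$, with $\theta=\infty$ and
\[
A=\alpha+\frac{2\beta L'(c+|K|)}{\epsilon}.
\]
\end{theorem}

\begin{proof}
Let $\pv,\pv'\models\Phi$ and define the stopping time
\[
\sigma=\inf\{n\mid\eta(X_n)\le c\}.
\]
Since $\eta(X_T)\le0$ by (A2), condition (A4) gives $\eta(X_{T-1})\le c$. Thus
$\sigma\le T-1$.

Consequently, $T=n+1<T'$ can occur only if $\sigma\le n<\tau$ and iteration $n+1$
stops $X$ but not $X'$. The event $\{\sigma\le n<\tau\}$ lies in $\mathcal F_n$.
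On it, $X_n$ and $X'_n$ both satisfy $\Phi$ and are within distance $\delta$,
by~\eqref{eq:close}. As $\xi_{n+1}$ is independent of $\mathcal F_n$, (B4) gives
\[
\probm(T=n+1<T')\le L'\delta\;\probm(\sigma\le n<\tau)
\le L'\delta\;\probm(\sigma\le n<T).
\]
Sum over $n\ge0$ and apply Lemma~\ref{lem:time}, using $\eta(X_\sigma)\le c$:
\[
\probm(T<T')\le L'\delta\;\expv(T-\sigma)\le L'\delta\,\frac{c+|K|}{\epsilon}.
\]
By symmetry, $\probm(T'<T)$ obeys the same bound. Insert these bounds and
$\Delta\le\delta$ into Lemma~\ref{lem:gap}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:linear} contains the global theorem of~\cite[\S5.2]{Wang}, which
has threshold $\theta=1/M$, and also the local proposition that precedes it. The
global coefficient constructed in~\cite[Appendix~D]{Wang} is at least
$D_1^{-1}(2c/\epsilon-1)^{2(c+1)/\epsilon}$. Ours is a polynomial in
$c,d,M,|K|,L',1/\epsilon$ and $1/D_1$.
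\end{remark}

\begin{example}
In Example~\ref{ex:running}, let $r$ be uniform on $[0,1]$ and use the usual
distance. Take $\eta(x)=1000-x$, with $\epsilon=\frac12$, $K=-1$ and
$c=d=M=L'=D_1=1$. Then $\alpha=3$ and $\beta=2$, so Theorem~\ref{thm:linear}
gives $A=19$. On the same data, the construction in~\cite{Wang} uses ten regions
and gives $A=442861$.
\end{example}

\section{Proving Expected Sensitivity for Expansive Loops}

The proof of the main result is complete. Since Lemma~\ref{lem:gap} does not use
(B1), it also applies when $L>1$, and we then need a bound on $\expv(L^T)$. For
this we use Hoeffding's lemma~\cite{Hoeffding}: a random variable $W$ with values
in $[-c,c]$ satisfies
$\expv(e^{\lambda W})\le\exp(\lambda\,\expv(W)+\lambda^2c^2/2)$ for all
$\lambda\ge0$.

\begin{theorem}\label{thm:exp}
Let $Q$ be a simple while loop with bounded update and an RSM-map $\eta$ with
RSM-continuity. Suppose that \textup{(B1)} holds with
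$1<L\le\exp(3\epsilon^2/(8c^2))$. For $h\ge0$, put
\[
U_h=\{\pv\in\Sat{\Phi}\mid\eta(\pv)\le h\},\qquad H=2L^{4h/(3\epsilon)}.
\]
\begin{enumerate}
\item[(i)] $Q$ is expected affine-sensitive over $U_h$, with $\theta=\infty$,
$A=\alpha H$ and $B=\beta$.
\item[(ii)] If \textup{(B4)} also holds, then $Q$ is expected linear-sensitive
over $U_h$, with $\theta=\infty$ and $A=\bigl(\alpha+2\beta L'/(L-1)\bigr)H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pv,\pv'\in U_h$ and $\lambda=4\ln L/(3\epsilon)$, so that
$\lambda\le\epsilon/(2c^2)$. On $\{n<T\}$, Hoeffding's lemma with (A3) and (A4)
gives
\[
\expv\bigl(e^{\lambda(\eta(X_{n+1})-\eta(X_n))}\bigm|\mathcal F_n\bigr)
\le e^{-\lambda\epsilon+\lambda^2c^2/2}\le e^{-3\lambda\epsilon/4}=1/L .
\]
Hence $L^{\min\{n,T\}}e^{\lambda\eta(X_n)}$ is a supermartingale. By (A1) and
(A4), $\eta(X_n)\ge-c$, so $\expv(L^{\min\{n,T\}})\le e^{\lambda(h+c)}$. Also
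$\epsilon\le c$ by (A3) and (A4), so $e^{\lambda c}\le e^{1/2}<2$. Monotone
convergence gives $\expv(L^T)\le H$.

By~\eqref{eq:close}, $\expv(\Delta)\le H\delta$, and (i) follows from
Lemma~\ref{lem:gap}. For (ii), apply (B4) in both directions at each iteration,
again using~\eqref{eq:close}:
\[
\probm(T\ne T')\le\sum_{n\ge0}2L'L^n\delta\;\probm(n<\tau)
=2L'\delta\,\frac{\expv(L^\tau)-1}{L-1}\le\frac{2L'H\delta}{L-1}.
\]
Lemma~\ref{lem:gap} completes the proof.
\end{proof}

\begin{remark}
The theorem of~\cite[\S6]{Wang} concerns a ball in $\Sat{\Phi}$ around a point
$\pv^*$ with $\eta(\pv^*)>0$. By (B3), the ball of radius $\eta(\pv^*)/(2M)$ lies
in $U_h$ for $h=\frac32\eta(\pv^*)$. For this $h$ we have $H\le2L^N$, where
$N=\lfloor4\eta(\pv^*)/\epsilon\rfloor+1$. The coefficients in~\cite{Wang} are at
least $2\alpha L^N$ and $2\beta$, so (i) recovers them for expansive loops.
Linear sensitivity of expansive loops was left open there. Part (ii) establishes
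it on sublevel sets of $\eta$, under (B4) and the stated bound on $L$.
\end{remark}

\section{Related Work}\label{sec:related}

Ranking supermartingales were developed for termination analysis
in~\cite{CS,CFNH}, and the underlying drift bound goes back to
Foster~\cite{Foster}. The exponential supermartingale in Theorem~\ref{thm:exp} is
a standard device of drift analysis; see Hajek~\cite{Hajek}. Couplings underlie
the sensitivity logic of~\cite{Barthe} and the calculus of Aguirre et
al.~\cite{Aguirre}. The latter includes a rule for loops that fall out of step,
which takes a relational invariant as a premise.

\smallskip\noindent\emph{Comparison with~\cite{Wang}.}
The model and hypotheses are due to Wang et al., as are the qualitative
statements of Theorems~\ref{thm:affine}, \ref{thm:linear}
and~\ref{thm:exp}(i). Theirs is the only earlier proof of the global linear
theorem that we know of. They too compare runs with equal samples, and
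Lemma~\ref{lem:gap} condenses their treatment of the run that stops later. They
also sum (B4) over all iterations, which produces a factor $\expv(T)$ and hence
only a local bound. Our change is to begin that sum at $\sigma$. Restarting a
Markov chain on its first entrance to a set is a classical way to bound the time
spent in the set. Here it replaces the whole construction by regions.

\smallskip\noindent\emph{Comparison with exit-time estimates.}
For two diffusions in a bounded domain, Dokuchaev~\cite{Dokuchaev} bounds
$\expv|T-T'|$ by a constant times their expected distance at the first of the two
exits. The estimate inside Lemma~\ref{lem:gap} is a discrete-time analogue.
Discrete runs overshoot the boundary, which causes the extra term
$|K|\,\probm(T\ne T')$ that Theorem~\ref{thm:linear} has to control. Bouchard,
Geiss and Gobet~\cite{BGG} bound remaining exit times of It\^o processes in terms
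of the distance to the boundary. Johndrow and Mattingly~\cite{JM} compare exit
times of a Markov chain and a perturbation of it through the time at which a
coupling first fails.

\section{Conclusion}

The main sensitivity theorems of~\cite{Wang} for non-expansive loops follow from
one bound on expected remaining time. Applied when the first run stops, it limits
the cost of unequal termination times. Applied when a run first comes within one
step of RSM value zero, it limits their probability, given (B4). We have not
addressed whether the resulting polynomial coefficient is optimal.

\begin{thebibliography}{99}

\bibitem{Aguirre}
A.~Aguirre, G.~Barthe, J.~Hsu, B.~L. Kaminski, J.-P. Katoen and C.~Matheja.
A pre-expectation calculus for probabilistic sensitivity.
\emph{Proc. ACM Program. Lang.} 5 (POPL), 2021. arXiv:1901.06540.

\bibitem{Barthe}
G.~Barthe, T.~Espitau, B.~Gr\'egoire, J.~Hsu and P.-Y. Strub.
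Proving expected sensitivity of probabilistic programs.
\emph{Proc. ACM Program. Lang.} 2 (POPL), Article 57, 2018.

\bibitem{BGG}
B.~Bouchard, S.~Geiss and E.~Gobet.
First time to exit of a continuous It\^o process: general moment estimates and
$L_1$-convergence rate for discrete time approximations.
\emph{Bernoulli} 23, 2017. arXiv:1307.4247.

\bibitem{CS}
A.~Chakarov and S.~Sankaranarayanan.
Probabilistic program analysis with martingales.
In \emph{CAV 2013}, 511--526.

\bibitem{CFNH}
K.~Chatterjee, H.~Fu, P.~Novotn\'y and R.~Hasheminezhad.
Algorithmic analysis of qualitative and quantitative termination problems for
affine probabilistic programs.
\emph{ACM Trans. Program. Lang. Syst.} 40(2), Article 7, 2018.

\bibitem{Dokuchaev}
N.~Dokuchaev.
On first exit times for homogeneous diffusion processes.
\emph{Theory Probab. Appl.} 31(3):497--498, 1987. arXiv:math/0102099.

\bibitem{Foster}
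F.~G. Foster.
On the stochastic matrices associated with certain queuing processes.
\emph{Ann. Math. Statist.} 24:355--360, 1953.

\bibitem{Hajek}
B.~Hajek.
Hitting-time and occupation-time bounds implied by drift analysis with
applications.
\emph{Adv. Appl. Probab.} 14:502--525, 1982.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem{JM}
J.~E. Johndrow and J.~C. Mattingly.
Coupling and decoupling to bound an approximating Markov chain.
arXiv:1706.02040, 2017.

\bibitem{Wang}
P.~Wang, H.~Fu, K.~Chatterjee, Y.~Deng and M.~Xu.
Proving expected sensitivity of probabilistic programs with randomized
variable-dependent termination time.
\emph{Proc. ACM Program. Lang.} 4 (POPL), Article 25, 2020.
Section references are to the full version, arXiv:1902.04744.

\end{thebibliography}
\end{document}
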